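# The multi-terminal vertex separator problem: Total Dual Integrality in strongly chordal graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $G=(V\cup T,E)$ be a graph with a stable set $T$ of terminals. A multi-terminal vertex separator is a subset of $V$ that meets every path between two terminals. Magnouche, Mahjoub and Martin gave totally dual integral (TDI) descriptions of the associated polytope when $G$ is a star tree or a clique star. We give an explicit TDI description for every strongly chordal graph and every choice of terminals. Besides the bounds on the variables, it uses one family of inequalities, induced by connected subgraphs whose blocks are complete. Among the graph classes closed under taking induced subgraphs and adding pendant or universal vertices, the strongly chordal graphs form the largest one in which these inequalities always suffice. Under the weaker assumption that $G[V]$ is chordal, we give a TDI extended formulation of polynomial size. We also show that facets may have exponentially large coefficients in chordal graphs.

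*Keywords:* Polytope, vertex separator problem, total dual integrality, strongly chordal graph, clique sum, extended formulation

## 1. Introduction

Many partitioning problems ask for a cheap set of vertices whose removal isolates some prescribed parts of a network. They are usually NP-hard, and exact methods rely on strong valid inequalities. It is then useful to know in which graphs a given family of inequalities is enough, and in which graphs it also yields a min-max relation. We study these questions for the following problem.

**The multi-terminal vertex separator problem**

Consider a simple graph $G=(V\cup T,E)$, where $T$ is a stable set of $k\ge2$ *terminals* and $V$ is the nonempty set of the other vertices. A *separator* is a set $S\subseteq V$ that meets every path joining two distinct terminals. Given weights $w\in\mathbb Z_+^V$, the *multi-terminal vertex separator problem* (MTVSP), also called node multiway cut, asks for a separator of minimum weight. We write $\tau(w)$ for this weight and $P(G,T)$ for the convex hull of the incidence vectors of the separators.

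**Literature review**

Cornaz et al. [7] introduced several families of valid inequalities for $P(G,T)$, among them the star tree, clique star and terminal tree inequalities. Jost and Naves [14] characterized the graphs in which the path inequalities are TDI for every set of terminals. Their class contains the graphs without asteroidal triples, but not all trees.

The closest work to ours is that of Magnouche, Mahjoub and Martin [15]. They give TDI descriptions of $P(G,T)$ for star trees (subdivided stars) and clique stars (cliques with one path attached at each vertex), the terminals being the leaves. They also show how to compose linear descriptions along a one-node cutset. Iterating this composition is a way to describe the polytope in trees and block graphs, but it is not shown there to preserve total dual integrality. They ask in which graphs the known inequalities suffice, when the composed systems are TDI, and whether one can handle sums along larger cliques.

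For the edge version of the problem, Chopra and Rao [6] studied the polyhedron, and Erdős and Székely [9] proved a min-max theorem for trees. On the algorithmic side, the MTVSP is polynomial when a decomposition of bounded mim-width is given [3]. Galby et al. [11] showed that a separator of minimum size can be computed in polynomial time when $G$ is chordal.

**Our contributions**

Our main result, Theorem 3.2.2, states that *if $G$ is strongly chordal, then for every stable set $T$ the block inequalities (5) and the bounds $0\le x\le1$ form a TDI description of $P(G,T)$.*

Strongly chordal graphs include all trees, block graphs and interval graphs, and they are closed under 1-sums. The theorem thus contains both TDI theorems of [15] and covers all 1-sums of the graphs treated there. It also covers graphs built by sums along arbitrarily large cliques. The class is incomparable with that of [14].

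The theorem is best possible in the following sense. If a class is closed under taking induced subgraphs and adding pendant or universal vertices, and the block inequalities suffice throughout the class, then all its graphs are strongly chordal (Theorem 4.2.1).

We also consider the case where only $G[V]$ is assumed to be chordal, that is, obtained from complete graphs by arbitrary clique sums. There we obtain a TDI extended formulation of polynomial size (Theorem 2.2.1). It gives a min-max relation which is the starting point of the main proof.

**Organization of the paper**

Section 2 treats the case where $G[V]$ is chordal. Section 3 introduces the block inequalities and proves the main theorem. Section 4 shows what fails outside these classes. We close the present section with some terminology.

**Notations and definitions**

We set $n=|V|$ and $m=|E|$. The open and closed neighborhoods of a vertex $v$ are $N(v)$ and $N[v]$. For a subgraph $H$, $V(H)$ is its set of nonterminal vertices and $k(H)$ is its number of terminals. We write $x(U)=\sum_{v\in U}x(v)$ and $\alpha^+=\max\{\alpha,0\}$. For $t\in T$, let
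$$V_t=\{v\in V:\ N(v)\cap T\subseteq\{t\}\}.$$
A set $S\subseteq V$ is a separator if and only if each component of $G[V\setminus S]$ is contained in some $V_t$.

A *hole* is an induced cycle of length at least four, and a graph is *chordal* if it has no hole. For $\ell\ge3$, the *$\ell$-sun* consists of a clique $\{v_1,\dots,v_\ell\}$ and a stable set $\{a_1,\dots,a_\ell\}$, where $a_i$ is adjacent to $v_{i-1}$ and $v_i$ only (indices modulo $\ell$). A chordal graph with no induced sun is *strongly chordal*. We use two classical characterizations.

* (Gavril [12]) A graph is chordal if and only if its maximal cliques are the nodes of a tree in which the cliques containing any given vertex form a subtree. Such a tree is called a *clique tree*.
* (Farber [10]) A graph is strongly chordal if and only if its vertices have a linear order such that
$$a\le b,\quad v\le v',\quad v,v'\in N[a],\quad v\in N[b]\qquad\Longrightarrow\qquad v'\in N[b].\tag{1}$$

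A linear system is *TDI* if, for every integer objective with a finite optimum, the dual program has an integer optimal solution. A TDI system with integer right-hand side defines an integral polyhedron [16].

## 2. $P(G,T)$ when $G[V]$ is chordal

### 2.1. Covers by cliques

Let $w\in\mathbb Z_+^V$. A *$w$-cover* of *size* $p$ is a list $K_1,\dots,K_p$ of cliques of $G[V]$, with repetitions allowed, that has the following property. For each terminal $t$, one can give to every $v\in V_t$ exactly $w(v)$ indices $i$ with $v\in K_i$, no index being given twice. The assignment may depend on $t$.

**Lemma 2.1.1** *In any graph, if there is a $w$-cover of size $p$, then every separator $S$ satisfies $w(S)\ge w(V)-p$.*

**Proof** Each component $R$ of $G[V\setminus S]$ lies in some $V_t$, so it meets at least $w(R)$ members of the list. No clique meets two components. Hence $w(V\setminus S)\le p$. ■

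We shall see that this bound is attained when $G[V]$ is chordal. We need a known result on packing subtrees, see Bárány, Edmonds and Wolsey [2]. Its short proof is recalled for completeness.

**Lemma 2.1.2** *Let $\omega$ be an integer function on the nonempty subtrees of a tree. There exist nonnegative integer node weights $\mu$ and disjoint subtrees $X_1,\dots,X_s$ such that $\mu(X)\ge\omega(X)$ for every subtree $X$, and $\sum_j\omega(X_j)$ equals the total weight $\sum_K\mu(K)$.*

**Proof** Root the tree. Going upwards, let $\mu(K)$ be the least nonnegative integer such that $\mu(X)\ge\omega(X)$ for all subtrees $X$ with top node $K$. If $\mu(K)>0$, one such subtree $X_K$ gives equality. Going downwards, select $X_K$ whenever $\mu(K)>0$ and $K$ lies in no subtree already selected. If two subtrees meet, the one with the higher top contains the top of the other. The selected subtrees are therefore disjoint, and they cover the support of $\mu$. ■

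### 2.2. A TDI extended formulation

Let $\mathcal K$ be the set of maximal cliques of $G[V]$. We use a variable $y_t(v)$ for each $t\in T$ and $v\in V_t$, and a variable $z_t(K)$ for each $t\in T$ and $K\in\mathcal K$. They indicate that $v$, respectively $K$, is assigned to $t$. Consider the system
$$y_t(v)-z_t(K)\le0\qquad\forall t\in T,\ K\in\mathcal K,\ v\in K\cap V_t,\tag{2}$$
$$\sum_{t\in T}z_t(K)\le1\qquad\forall K\in\mathcal K,\tag{3}$$
$$y\ge0,\quad z\ge0.\tag{4}$$
Assignment variables of this kind are standard for multiway cuts [4, 5]. The proof below follows the method of [1, 2] for formulations built from subtrees of a tree.

**Theorem 2.2.1** *If $G[V]$ is chordal, then system (2)–(4) is TDI, and $P(G,T)$ is the image of its solution set under the map $x(v)=1-\sum_{t:\,v\in V_t}y_t(v)$.*

**Proof** Consider an integer objective $\sum c_t(v)y_t(v)+\sum d_t(K)z_t(K)$ to be maximized. The dual consists in minimizing $\sum_K\mu(K)$ over $\mu,\varphi\ge0$ such that
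$$\sum_{K\ni v}\varphi_t(v,K)\ge c_t(v)\quad(t\in T,\ v\in V_t),$$
$$\sum_{v\in K\cap V_t}\varphi_t(v,K)\le\mu(K)-d_t(K)\quad(t\in T,\ K\in\mathcal K).$$
Fix a clique tree of $G[V]$, and let $\mathcal K_v$ be the subtree of the cliques containing $v$. For a subtree $X$, set
$$\omega_t(X)=\sum_{K\in X}d_t(K)+\sum_{v\in V_t:\ \mathcal K_v\subseteq X}c_t(v)^+,\qquad\omega(X)=\max_{t\in T}\omega_t(X).$$
Let $\mu$ and $X_1,\dots,X_s$ be given by Lemma 2.1.2.

For each $j$, choose $t$ with $\omega_t(X_j)=\omega(X_j)$. Put $z_t(K)=1$ for $K\in X_j$, and $y_t(v)=1$ for the vertices $v\in V_t$ with $\mathcal K_v\subseteq X_j$ and $c_t(v)>0$. With all other variables at zero, this is a solution of (2)–(4) of value $\sum_K\mu(K)$.

It remains to extend $\mu$ to an integer dual solution. For a fixed $t$, finding $\varphi_t$ is a transportation problem with demands $c_t(v)^+$ and capacities $\mu(K)-d_t(K)$. The capacities are nonnegative because $\mu(K)\ge\omega_t(\{K\})$. Let $U\subseteq V_t$, and let $X^1,\dots,X^h$ be the components of $\bigcup_{v\in U}\mathcal K_v$ in the clique tree. Each $\mathcal K_v$ with $v\in U$ lies in one component. Summing the inequalities $\mu(X^j)\ge\omega_t(X^j)$ gives
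$$\sum_{K:\ K\cap U\ne\emptyset}\bigl(\mu(K)-d_t(K)\bigr)\ge\sum_{v\in U}c_t(v)^+.$$
By Hall's theorem an integer $\varphi_t$ exists. So the system is TDI, and it defines an integral polytope.

In an integer solution, each vertex is assigned to at most one terminal. Two adjacent assigned vertices lie in a common maximal clique, so they are assigned to the same terminal. The unassigned vertices thus form a separator. Conversely, given a separator $S$, assign each component of $G[V\setminus S]$, and the maximal cliques meeting it, to a terminal $t$ such that $V_t$ contains the component. This is an integer solution with image $x^S$, the incidence vector of $S$. ■

As a consequence, we have a first min-max relation.

**Corollary 2.2.1** *If $G[V]$ is chordal and $w\in\mathbb Z_+^V$, then there is a $w$-cover of size $w(V)-\tau(w)$ consisting of maximal cliques of $G[V]$.*

**Proof** Take $c_t(v)=w(v)$ and $d=0$. The optimum is $w(V)-\tau(w)$. Given an integer optimal dual solution, list $\mu(K)$ copies of each $K$. The vectors $\varphi_t$ provide the assignments. ■

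### 2.3. Algorithmic aspect

If $G[V]$ is chordal, then $|\mathcal K|\le n$ and $\sum_{K\in\mathcal K}|K|\le n+m$, and $\mathcal K$ can be computed in polynomial time. This yields the following.

**Corollary 2.3.1** *If $G[V]$ is chordal, the MTVSP can be solved in polynomial time by one linear program with $O(kn)$ variables and $O(k(n+m))$ constraints.*

Polynomial solvability for chordal $G$ and unit weights is due to Galby et al. [11], who use dynamic programming. In Corollary 2.3.1 the terminals may have arbitrary neighborhoods, so $G$ itself need not be chordal.

## 3. $P(G,T)$ in strongly chordal graphs

### 3.1. Block inequalities

A *terminal block graph* is a connected subgraph $H$ of $G$, not necessarily induced, such that every block of $H$ is complete, $k(H)\ge2$, and every terminal of $H$ has degree one in $H$. Let $b_H(v)$ be the number of blocks of $H$ that contain $v$. The *block inequality* of $H$ is
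$$\sum_{v\in V(H)}\bigl(b_H(v)-1\bigr)x(v)\ge k(H)-1.\tag{5}$$
This family includes the path, star tree and clique star inequalities of [7] and the general clique star inequalities of [15].

**Lemma 3.1.1** *In any graph, inequalities (5) are valid for $P(G,T)$.*

**Proof** Remove the vertices of a separator from $H$ one at a time. When $v$ is removed, its remaining neighbors in $H$ are covered by $b_H(v)$ cliques of $H$. The number of components therefore grows by at most $b_H(v)-1$. It starts at one and ends at $k(H)$ or more. ■

A *$w$-packing* is a list $H_1,\dots,H_s$ of terminal block graphs such that
$$\sum_{j:\ v\in V(H_j)}\bigl(b_{H_j}(v)-1\bigr)\le w(v)\qquad\forall v\in V.$$
Its *value* is $\sum_j(k(H_j)-1)$. By Lemma 3.1.1, this value is at most $\tau(w)$.

### 3.2. Total Dual Integrality

**Theorem 3.2.1** *If $G$ is strongly chordal and $w\in\mathbb Z_+^V$, then the maximum value of a $w$-packing equals $\tau(w)$.*

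The idea is to turn a minimum $w$-cover into a packing. A cover comes with one assignment for each terminal. We replace these by a single coloring of the cliques that serves all terminals at once, and each color class gives a terminal block graph. We use the order (1) greedily, in the spirit of [10, 13], and we encode assignments by generic matrices, as in Edmonds [8].

**Proof** Fix an order of $V\cup T$ satisfying (1). By Corollary 2.2.1, there is a $w$-cover $K_1,\dots,K_p$ by maximal cliques of $G[V]$ with $p=w(V)-\tau(w)$. Let $u_i$ be the least vertex of $K_i$, and number the cliques so that $u_1\le\dots\le u_p$. Then
$$K_i=\{v\in V\cap N[u_i]:\ v\ge u_i\}.\tag{6}$$
Indeed, the right-hand side contains the maximal clique $K_i$, and it is a clique by (1) with $a=v=u_i$.

Let $V^*$ be the set of vertices adjacent to two or more terminals. Give each $v\in V\setminus V^*$ a set of $w(v)$ *tokens*, and write $\bar e$ for the vertex of token $e$. Order the tokens linearly so that $e\le e'$ implies $\bar e\le\bar e'$. Let $F$ be the set of tokens whose vertex has no terminal neighbor, and let $L_t$ be the set of tokens whose vertex is adjacent to $t$. These sets partition the tokens. Put
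$$I(e)=\{j:\ \bar e\in K_j\},\qquad I_i(e)=\{j\in I(e):\ j\ge i\}.$$
For a set $Y$ of tokens, $I(Y)$ and $I_i(Y)$ denote the corresponding unions. The definition of a cover says that, for each $t$, the sets $I(e)$, $e\in F\cup L_t$, have distinct representatives.

**Claim 1**

1. *If $e\le e'$ and $i\in I(e)\cap I(e')$, then $I_i(e)\subseteq I_i(e')$.*
2. *If $e\le e'$ both belong to $L_t$ and $t<u_i$, then $I_i(e)\subseteq I_i(e')$.*
3. *If $e\in L_t$, $f\in F$, $i\in I(e)\cap I(f)$ and $u_i<t$, then $f<e$.*

**Proof of Claim 1.** For the first two statements, let $j\in I_i(e)$. Apply (1) with $v=\bar e$, $v'=\bar e'$, $b=u_j$, and with $a=u_i$ or $a=t$, respectively. We get $\bar e'\in N[u_j]$. Since $\bar e'\ge\bar e\ge u_j$, (6) gives $j\in I(e')$.

For the third statement, suppose that $e<f$. Then (1) with $a=u_i$, $b=t$, $v=\bar e$ and $v'=\bar f$ shows that $\bar f$ is adjacent to $t$. This contradicts $f\in F$. ♢

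For $i=1,\dots,p$ in turn, let $f_i$ be the least token $f\in F$ that has not been chosen yet and satisfies $i\in I(f)$. If there is none, $f_i$ is undefined and $i$ is called a *root*.

With each token $e$ associate a vector $M_e\in\mathbb R^p$ with support $I(e)$, in such a way that all the nonzero entries are algebraically independent over $\mathbb Q$. For each $t$, the vectors $M_e$, $e\in F\cup L_t$, are linearly independent, since distinct representatives give a nonzero monomial in a maximal minor.

Let $W$ be the span of the vectors $M_f$, $f\in F$. For $X\subseteq\{1,\dots,p\}$, let $\rho(X)$ be the dimension of the subspace of $\mathbb R^p/W$ spanned by the images of the unit vectors indexed by $X$. The function $\rho$ is monotone, and it grows by at most one when an index is added. For $Y\subseteq L_t$, the images of the vectors $M_e$, $e\in Y$, are independent. Hence
$$\rho(I(Y))\ge|Y|\qquad\forall Y\subseteq L_t.\tag{7}$$

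**Claim 2** *There are exactly $p-|F|$ roots. If $i$ is not a root and $X\supseteq I_{i+1}(f_i)$, then $\rho(X\cup\{i\})=\rho(X)$.*

**Proof of Claim 2.** By induction on the non-root index $i$, we construct a vector $R_i$ with the following properties. Its support is contained in $I_i(f_i)$, and $R_i(i)\ne0$. It is a linear combination of the vectors $M_{f_j}$, $j\le i$, with coefficients in the field generated by the entries of these vectors.

Let $i\le p+1$, and let $f\in F$ be a token not chosen before step $i$. If $j\in I(f)$ and $j<i$, then $f$ was available at step $j$. So $j$ is not a root and $f_j<f$. By Claim 1.1, the support of $R_j$ lies in $I_j(f)$. Starting from $M_f$, we can thus cancel the coordinates $j\in I(f)$, $j<i$, in increasing order, by subtracting multiples of the vectors $R_j$. The result $R$ has its support in $I_i(f)$. The multipliers lie in the field $\mathbb F$ generated by the entries $M_f(j)$, $j<i$, and by the entries of the vectors $M_{f_j}$, $j<i$.

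If $f=f_i$, then $R(i)-M_f(i)\in\mathbb F$ while $M_f(i)\notin\mathbb F$. Hence $R(i)\ne0$, and we take $R_i=R$. As $R_i\in W$, the image of the $i$-th unit vector lies in the span of the images of those indexed by $I_{i+1}(f_i)$. This proves the second statement.

If some $f\in F$ is never chosen, take $i=p+1$. Then $R=0$, which contradicts the linear independence of the vectors indexed by $F$. So exactly $|F|$ indices are not roots. ♢

We now color the indices in the order $p,p-1,\dots,1$, leaving some of them blank. Let $\operatorname{col}(X)$ be the set of colors that occur in $X$. Index $i$ is treated as follows.

* If $i$ is a root, it receives a new color.
* Otherwise, let $D_i=\operatorname{col}(I_{i+1}(f_i))$. If $D_i=\emptyset$, then $i$ stays blank.
* Suppose $D_i\neq\emptyset$. By Claim 1.1, the sets $\operatorname{col}(I_{i+1}(e))$, over the tokens $e$ with $i\in I(e)$, form a chain. Give $i$ a color of $D_i$ that belongs to no member of this chain strictly contained in $D_i$. Choose an index $\pi(i)\in I_{i+1}(f_i)$ of that color.

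**Claim 3** *For every token $e$ and every $i\le p+1$, we have $|\operatorname{col}(I_i(e))|\ge\rho(I_i(e))$.*

**Proof of Claim 3.** We use downward induction on $i$, the case $i=p+1$ being trivial. If $i\notin I(e)$, neither side changes. Suppose $i\in I(e)$. If $i$ is a root, the left-hand side grows by one and the right-hand side by at most one. So assume that $i$ is not a root.

If $f_i\le e$, then $I_{i+1}(f_i)\subseteq I_{i+1}(e)$, and the right-hand side does not change by Claim 2.

If $e<f_i$, then $I_i(e)\subseteq I_i(f_i)$, so $\operatorname{col}(I_{i+1}(e))\subseteq D_i$. If this inclusion is strict, the left-hand side grows by one, by the choice of the color of $i$. If it is an equality, Claim 2 and the induction hypothesis for $f_i$ give
$$\rho(I_i(e))\le\rho(I_i(f_i))=\rho(I_{i+1}(f_i))\le|D_i|\le|\operatorname{col}(I_i(e))|.\qquad♢$$

**Claim 4** *For every $t\in T$ and every nonempty $Y\subseteq L_t$, we have $|\operatorname{col}(I(Y))|\ge|Y|$.*

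**Proof of Claim 4.** By (7), it suffices to prove $|\operatorname{col}(I_i(Y))|\ge\rho(I_i(Y))$ for all $i\le p+1$. We again use downward induction, starting from the trivial case $i=p+1$.

If $t<u_i$, then by Claim 1.2 we have $I_i(Y)=I_i(e)$ for the largest token $e$ of $Y$, and Claim 3 applies.

Suppose $u_i<t$. The cases where $i\notin I(Y)$ or $i$ is a root are handled as in Claim 3. Otherwise, take $e\in Y$ with $i\in I(e)$. By Claim 1.3, $f_i<e$. Hence $I_{i+1}(f_i)\subseteq I_{i+1}(Y)$ by Claim 1.1, and the right-hand side does not change by Claim 2. ♢

By Claim 4 and Hall's theorem, we can choose a colored index $\pi(e)\in I(e)$ for each $e\in L_t$, so that distinct tokens of $L_t$ get distinct colors. We do this for every terminal $t$.

For each color $r$, define an auxiliary graph $B_r$. Its nodes are the indices of color $r$, together with the tokens and terminals on the following paths:

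* a path $i,\ f_i,\ \pi(i)$ for each non-root index $i$ of color $r$;
* a path $t,\ e,\ \pi(e)$ for each terminal $t$ and each $e\in L_t$ such that $\pi(e)$ has color $r$.

We have $\pi(i)>i$, each color has exactly one root, and each terminal is used at most once per color. Hence $B_r$ is a tree in which the terminals are leaves and the tokens have degree two. No token lies in two of these trees. Let $k_r$ be the number of terminals of $B_r$, and let $n_r(v)$ be the number of tokens of $v$ in $B_r$. Then $\sum_rn_r(v)\le w(v)$, and by Claim 2,
$$\sum_r(k_r-1)=\sum_{t\in T}|L_t|-(p-|F|)=w(V\setminus V^*)-p.\tag{8}$$

**Claim 5** *If $k_r\ge2$, there is a terminal block graph $H_r$ with $k(H_r)=k_r$ and $b_{H_r}(v)-1\le n_r(v)$ for all $v\in V(H_r)$.*

**Proof of Claim 5.** As long as two nodes of $B_r$ represent the same vertex $v\in V$, identify them. They are not adjacent, so this creates exactly one cycle, possibly of length two, and the cycle passes through the new node. Delete one edge of the cycle incident with that node. The other end of this edge is an index, because terminals are leaves. We again have a tree with the terminals as leaves. If the two nodes had degrees $\delta$ and $\delta'$, the new one has degree $\delta+\delta'-1$. The other token nodes keep their degrees.

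At the end, each vertex $v$ with $n_r(v)>0$ is represented by one node, of degree $n_r(v)+1$. The neighbors of an index $i$ all belong to $K_i$. Replace each index by the complete graph on its neighbors. This gives a connected subgraph $H_r$ of $G$. Since we started from a tree, the blocks of $H_r$ are the edges at the terminals and the neighborhoods of the indices of degree at least two. So $H_r$ is a terminal block graph and $b_{H_r}(v)\le n_r(v)+1$. ♢

Take the graphs $H_r$ with $k_r\ge2$. For each $v\in V^*$, add $w(v)$ copies of a path $t,v,t'$, where $t$ and $t'$ are distinct terminals. This list is a $w$-packing. The omitted colors contribute nonpositive terms to (8), so its value is at least
$$w(V\setminus V^*)-p+w(V^*)=\tau(w).\qquad■$$

We can now prove the main result of the paper.

**Theorem 3.2.2** *Let $G=(V\cup T,E)$ be strongly chordal. The system formed by inequalities (5) and $x\ge0$ is TDI. It remains TDI when $x\le1$ is added, and it then describes $P(G,T)$.*

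**Proof** Consider the minimization of $wx$ for an integer vector $w$. Without upper bounds, the optimum is finite only if $w\ge0$. The integer dual solutions are then the $w$-packings. By Theorem 3.2.1, one of them has the same value as a separator, so it is optimal.

With upper bounds, let $Z=\{v:\ w(v)<0\}$, and let $S$ be a minimum separator for $w^+$. Take a $w^+$-packing of value $w^+(S)$, and give the multiplier $-w(v)$ to the constraint $x(v)\le1$ for each $v\in Z$. This is an integer dual solution of value $w^+(S)+w(Z)=w(S\cup Z)$. It is optimal because $S\cup Z$ is a separator.

The resulting polytope is therefore integral. It contains $P(G,T)$ by Lemma 3.1.1. Its integer points are separators, since (5) includes the inequalities of the paths between terminals with no internal terminal. ■

**Remark 3.1** Let $G$ be a star tree or a clique star, and let $H$ be a terminal block graph. The inequality of $H$ has the same right-hand side as the star tree or clique star inequality on the same terminals, and its coefficients are at least as large. One may thus replace $H$ by that star tree or clique star in any packing. This recovers Theorems 2.2.2, 2.2.3, 2.3.1 and 2.3.2 of [15].

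## 4. Beyond strongly chordal graphs

### 4.1. Facets in chordal graphs

We first show how to obtain a facet from a nonsingular $0/1$ linear system with a positive solution. The construction uses the following data.

* A forest on a finite set $J$, with edge set $\mathcal F$ and components $J_1,\dots,J_q$, where $q\ge2$.
* A family $\mathcal E$ of $q$ subsets of $J$, each meeting every $J_j$ at most once, such that the matrix $A=(|e\cap J_j|)_{e\in\mathcal E,\,j\le q}$ is nonsingular.
* Positive integers $\gamma_1,\dots,\gamma_q,\beta$ with $A\gamma=\beta\mathbf 1$.

Let $\sigma=\sum_j\gamma_j$. Since $A$ is nonsingular, it has no zero column and some row contains a zero. Hence $\gamma_j\le\beta<\sigma$ for all $j$. Write $\gamma(i)=\gamma(f)=\gamma_j$ for the elements $i$ and the edges $f$ of the $j$-th component.

Define $G$ as follows. Start from a clique on $\{u\}\cup\{v_e:\ e\in\mathcal E\cup\mathcal F\}$. For $i\in J$, add a vertex $a_i$ adjacent to $u$ and to every $v_e$ with $i\in e$. For $e\in\mathcal E$, add a pendant vertex $v'_e$ at $v_e$. Finally, attach a pendant terminal $t_i$ to each $a_i$ and a pendant terminal $t_e$ to each $v'_e$. Every vertex was added on a clique, so $G$ is chordal.

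**Theorem 4.1.1** *In this graph, the following inequality defines a facet of $P(G,T)$:*
$$(\sigma-\beta)x(u)+\sum_{i\in J}\gamma(i)x(a_i)+\sum_{f\in\mathcal F}\gamma(f)x(v_f)+\beta\sum_{e\in\mathcal E}\bigl(x(v_e)+x(v'_e)\bigr)\ge\sum_{i\in J}\gamma(i)+(q-1)\beta.\tag{9}$$

**Proof** Let $w$ be the coefficient vector of (9). List $\gamma(i)$ copies of $C_i=N[a_i]\cap V$ for each $i\in J$, and $\beta$ copies of $C_e=\{v_e,v'_e\}$ for each $e\in\mathcal E$. We check that this is a $w$-cover.

Choose one representative in each component of the forest, and orient the forest away from the representatives. Give to each $v_f$, $f\in\mathcal F$, the copies of $C_i$, where $i$ is the head of $f$. The $\sigma$ copies belonging to the representatives remain available, and they all contain $u$. We complete the assignment according to the terminal.

* For $t_i$, let $i$ be a representative. Give the copies of $C_i$ to $a_i$, and $\sigma-\beta$ of the remaining $\sigma-\gamma(i)$ copies to $u$. Give the copies of each $C_e$ to $v_e$.
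* For $t_e$, let the elements of $e$ be representatives. Give their $\beta$ copies to $v_e$ and the remaining $\sigma-\beta$ copies to $u$. Give the copies of $C_e$ to $v'_e$, and those of $C_{e'}$ to $v_{e'}$ for the other $e'\in\mathcal E$.

Since $\sum_i\gamma(i)=\sigma+\sum_f\gamma(f)$, Lemma 2.1.1 gives exactly (9). The following separators satisfy it with equality:

(a) $S_0=\{u\}\cup\{v_e:\ e\in\mathcal E\cup\mathcal F\}$;

(b) $(S_0\setminus\{v_f\})\cup\{a_i\}$, for $f\in\mathcal F$ and $i\in f$;

(c) $(S_0\setminus\{v_e\})\cup\{a_i:\ i\in e\}$, for $e\in\mathcal E$;

(d) all the vertices $a_i$, together with one of $v_e,v'_e$ for every $e\in\mathcal E$ except one.

Suppose that they all satisfy an equation $cx=\delta$. By (d), the coefficients $c(v_e)$ and $c(v'_e)$, $e\in\mathcal E$, have a common value, say $\theta\beta$. By (a) and (b), the coefficients $c(a_i)$ and $c(v_f)$ of the $j$-th component have a common value $c_j$. By (a) and (c), $A(c_1,\dots,c_q)^\top=\theta\beta\mathbf 1$, so $c_j=\theta\gamma_j$. Then (d) determines $\delta$ and (a) determines $c(u)$. Thus the equation is $\theta$ times the one given by (9).

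Finally, $P(G,T)$ is full-dimensional, because $V$ and all the sets $V\setminus\{v\}$ are separators. Hence (9) defines a facet. ■

**Corollary 4.1.1** *For every $r\ge1$, there is a chordal graph on $15r+16$ vertices for which $P(G,T)$ has a facet with two nonzero coefficients in ratio $2^{r+1}$.*

**Proof** Let $\mathcal F=\emptyset$ and $J=\{g_i,g'_i,h_i:\ 0\le i\le r\}$. Let $\mathcal E$ consist of the sets $\{g_i,h_i\}$ and $\{g'_i,h_i\}$ for $0\le i\le r$, the sets $\{g_{i-1},g'_{i-1},h_i\}$ for $1\le i\le r$, and $\{g_r,g'_r\}$. Then $q=3r+3$, and $G$ has $5q+1$ vertices. For $\beta=2^{r+1}$, the system $A\gamma=\beta\mathbf 1$ has the unique solution $\gamma(g_i)=\gamma(g'_i)=2^i$, $\gamma(h_i)=\beta-2^i$. So $A$ is nonsingular, and both $1$ and $2^{r+1}$ are coefficients of (9). ■

### 4.2. When the block inequalities suffice

Holes and suns are 2-connected and have no universal vertex. The strongly chordal graphs are therefore closed under taking induced subgraphs and under adding a pendant or a universal vertex.

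**Theorem 4.2.1** *Let $\mathcal G$ be a class of graphs closed under these three operations. The following statements are equivalent.*

1. *Every graph of $\mathcal G$ is strongly chordal.*
2. *For every $G\in\mathcal G$ and every set of terminals, inequalities (5) and $0\le x\le1$ form a TDI system.*
3. *For every $G\in\mathcal G$ and every set of terminals, these inequalities describe $P(G,T)$.*

**Proof** Statement 1 implies Statement 2 by Theorem 3.2.2. Statement 2 implies Statement 3 because the integer solutions of the system are exactly the separators. Suppose that Statement 1 fails. Then $\mathcal G$ contains a chordless cycle of length at least four or a sun.

*Case 1: $\mathcal G$ contains such a cycle.* Attach pendant terminals at three distinct vertices of the cycle. Every separator has at least two vertices. Let $\bar x$ be $1/2$ on these three vertices and $0$ elsewhere. Then $\bar x(V)=3/2$, so $\bar x\notin P(G,T)$.

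Every terminal block graph $H$ is a tree here. If $k(H)=2$, two of the three vertices have coefficient at least one in (5). If $k(H)=3$, they all lie on the path $H[V(H)]$ and have coefficient at least one, and the middle one has coefficient two. Hence $\bar x$ satisfies (5), and Statement 3 fails.

*Case 2: $\mathcal G$ contains an $\ell$-sun.* Let $J=\{1,\dots,\ell\}$ and $e_i=\{i,i+1\}$, with indices modulo $\ell$. Take $\mathcal E=\{e_1,e_2,e_3\}$ and $\mathcal F=\{e_i:\ 4\le i\le\ell\}$. The forest has three components, and $A$ is the incidence matrix of a triangle. We can take $\gamma=\mathbf 1$ and $\beta=2$.

The graph of Theorem 4.1.1 arises from the sun by adding the universal vertex $u$ and then pendant vertices, so it belongs to $\mathcal G$. It has $\ell+3$ terminals. In the facet-defining inequality (9), the coefficient of $x(u)$ is $1$ and the right-hand side is $\ell+4$. Every block inequality has integer coefficients and right-hand side at most $\ell+2$. So none is a positive multiple of (9), and neither is any bound. Since $P(G,T)$ is full-dimensional, Statement 3 fails. ■

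### 4.3. Composition by 2-sums

Theorem 2.2.1 handles sums of complete graphs along cliques of any size. Allowing one further kind of piece, a chordless cycle of fixed length, already makes the problem hard.

**Proposition 4.3.1** *For every fixed $\ell\ge4$, the MTVSP is NP-hard when the terminals are pendant and $G[V]$ is obtained from one complete graph by gluing cycles of length $\ell$ along its edges.*

**Proof** Let $(U,E_0)$ be an instance of the vertex cover problem. Make $U$ a clique with unit weights. For each $uu'\in E_0$, add two paths from $u$ to $u'$, each with $\ell-2$ new inner vertices of weight $\lambda=|U|+1$. Attach a pendant terminal to the first and to the last inner vertex of each path.

Let $C$ be a vertex cover. On each path, choose an end that belongs to $C$, and add to $C$ the inner vertex next to the other end. This gives a separator of weight $2|E_0|\lambda+|C|$.

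Conversely, every separator contains an inner vertex of each path. A minimum separator $S$ has weight less than $(2|E_0|+1)\lambda$, so it contains exactly one from each. If $uu'\in E_0$ and $u,u'\notin S$, then each of the two paths has a terminal still connected to the edge $uu'$, which is impossible. So $S\cap U$ is a vertex cover. The optimum is therefore $2|E_0|\lambda$ plus the minimum size of a vertex cover. ■

## 5. Conclusion

We have shown that the block inequalities and the bounds give a TDI description of the multi-terminal vertex separator polytope in all strongly chordal graphs. No larger class closed under induced subgraphs, pendant vertices and universal vertices has this property. When $G[V]$ is chordal, the facets can be much more complicated, but the polytope still has a small TDI extended formulation.

Some questions remain open. Theorem 4.2.1 concerns classes of graphs, and we do not know how to characterize the individual pairs $(G,T)$ for which the block inequalities suffice. Such a characterization would have to include both Theorem 3.2.2 and the graphs of Jost and Naves. Also, our construction of an optimal packing handles the units of weight one by one. It would be interesting to have a strongly polynomial algorithm for this packing problem.
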